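# The exact worst-case order of the accelerated modified Levenberg-Marquardt method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan (Math. Comp. 83 (2014), 1173–1187) proved that the accelerated modified Levenberg-Marquardt method with parameter $\lambda_k=\mu_k\|F_k\|^\delta$, $\delta\in(0,2]$, has order at least $\min\{1+2\delta,3\}$ when the Jacobian is Lipschitz continuous and a local error bound holds. We determine the worst-case local order of the same algorithm for every $\delta>0$. Under the same two conditions, the distance to the solution set has worst-case order
$$\min\{1+2\delta,\ 3,\ 8-\tfrac52\delta,\ 12-4\delta\}\qquad\text{for }0<\delta<\tfrac{11}4,$$
and no order above 1 can be guaranteed for $\delta\ge 11/4$. We also obtain the exact order and the exact range of $\delta$ for any number of steps per Jacobian, for $\nu$-Hölder Jacobians, and for error bounds of order $\gamma>1/(1+\nu)$. Convergence of the sequence is not assumed: one iterate sufficiently close to a solution satisfying these conditions is enough.

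*2020 Mathematics Subject Classification.* 65K05, 90C30.

*Key words and phrases.* Nonlinear equations, Levenberg-Marquardt method, local error bound, worst-case order.

## 1. Introduction

The Levenberg-Marquardt (LM) method can converge fast to a solution of
$$F(x)=0,\tag{1.1}$$
even when the solutions are not isolated. Here $F:R^n\to R^n$ is continuously differentiable, with Jacobian $J$ and solution set $X^*$. We write $F_k=F(x_k)$ and $J_k=J(x_k)$, and $\|\cdot\|$ is the 2-norm.

The speed depends on the exponent $\delta$ in the LM parameter $\lambda_k=\mu_k\|F_k\|^\delta$. Under a local error bound, quadratic convergence was proved by Yamashita and Fukushima [13] for $\delta=2$ and by Fan and Yuan [9] for $\delta\in[1,2]$. Fan and Pan [8] treated $\delta<1$. Hölderian error bounds and Hölder continuous Jacobians were studied in [2, 11, 12]. For a $\nu$-Hölder Jacobian and the usual error bound, [11] gives the order $\min\{1+\delta/2,\,1+\nu,\,(1+\nu)(1+\nu-\delta/2)\}$ whenever this exceeds 1. Thus exponents $\delta>2$ are known to be admissible for the one-step method.

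Higher orders come from reusing the Jacobian. The modified LM method of Fan [5] takes two steps with one matrix and is cubic for $\delta\in[1,2]$. Yang [14] used three steps, and Fan [6] obtained order $m+1$ with $m$ steps; see [4] for a version with line search. In [7], Fan added a line search to the second step and proved the order $\min\{1+2\delta,3\}$ for $\delta\in(0,2]$, assuming that the iterates approach $X^*$ and stay near one solution. Zheng, Chen and Tang [15] analysed the two-step method under Hölderian conditions. To our knowledge, neither the exact order nor the full admissible range of $\delta$ has been determined for any $m\ge2$.

In this paper we determine both. Let the Jacobian be $\nu$-Hölder continuous, $0<\nu\le1$, and put
$$\tau=1+\nu-\frac\delta2,\qquad \kappa=2\nu\tau-\frac\delta2,\qquad \delta_c=\frac{4\nu(1+\nu)}{1+2\nu}.$$
For the method with $m$ steps per Jacobian, define
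$$\rho(\delta)=\begin{cases}1+m\delta,&0<\delta\le\nu,\\ 1+m\nu,&\nu\le\delta\le2\nu,\\ (1+\nu)\tau+(m-1)\kappa,&2\nu\le\delta\le\delta_c,\\ (1+\nu)\Big(\tau+\dfrac{(1+2\nu)^{m-1}-1}{2\nu}\,\kappa\Big),&\delta\ge\delta_c.\end{cases}\tag{1.2}$$
This function is continuous, and it is strictly decreasing for $\delta\ge2\nu$. It exceeds 1 exactly when $\delta<\delta^*$, where
$$\delta^*=\delta_c+\frac{4\nu^3}{(1+\nu)(1+2\nu)\big((1+2\nu)^m-1\big)}.\tag{1.3}$$

Under a local error bound of order $\gamma>1/(1+\nu)$, we prove local convergence with order $\rho(\delta)$ for all $\delta\in(0,\delta^*)$. We then show that the order cannot be raised, and that no order above 1 can be guaranteed if either $\delta\ge\delta^*$ or $\gamma\le1/(1+\nu)$.

For $m=2$ and $\nu=1$, this extends [7, Theorem 3.6] from $(0,2]$ to the maximal interval $(0,11/4)$ and removes its assumption on the sequence. On $(0,2]$ our order equals that of [7], which is therefore sharp. If the nonzero singular values of the limiting Jacobian coincide, we improve it on $(0,1)$ from $1+2\delta$ to $2+\delta$.

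Section 2 states the algorithm and the recursion behind (1.2). Section 3 proves the convergence order, and Section 4 constructs problems on which it is attained.

## 2. The accelerated modified LM algorithm with $m$ steps

### 2.1. The motivation

The following informal picture guides the proofs. Let $f=\|F_k\|$. Near a nonisolated solution, $J_k$ has some singular values of size $O(f^\nu)$. An LM step multiplies the residual component belonging to a singular value $\sigma$ by $\sigma/(\sigma^2+\lambda_k)$, which is largest at $\sigma=\sqrt{\lambda_k}$.

When $\delta>2\nu$, this can produce a step that is nearly tangent to $X^*$ and much longer than $\operatorname{dist}(x_k,X^*)$. Such a step makes the frozen Jacobian less accurate, so a larger share of the next residual is amplified. For $\delta<\delta_c$ the successive steps still shrink. For $\delta>\delta_c$ they can grow.

### 2.2. The algorithm

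**Algorithm 2.1.**

*Step 1.* Choose $x_1\in R^n$, $\mu_1\ge\mu_{\min}>0$, $0<p_0\le p_1\le p_2<1$, $\delta>0$, $\hat\alpha\ge1$ and an integer $m\ge1$. Set $k=1$.

*Step 2.* Stop if $J_k^TF_k=0$. Otherwise put $\lambda_k=\mu_k\|F_k\|^\delta$ and $y_0=x_k$. For $j=1,\dots,m$, compute
$$d_j=-(J_k^TJ_k+\lambda_kI)^{-1}J_k^TF(y_{j-1}),\qquad s_j=\alpha_jd_j,\qquad y_j=y_{j-1}+s_j.$$
Here $\alpha_1=1$, and for $j\ge2$ the number $\alpha_j$ minimizes $\|F(y_{j-1})+\alpha J_kd_j\|$ over $[1,\hat\alpha]$.

*Step 3.* Compute $r_k=\mathrm{Ared}_k/\mathrm{Pred}_k$, where
$$\mathrm{Ared}_k=\|F_k\|^2-\|F(y_m)\|^2,\qquad \mathrm{Pred}_k=\sum_{j=1}^m\big(\|F(y_{j-1})\|^2-\|F(y_{j-1})+J_ks_j\|^2\big).$$
Put $x_{k+1}=y_m$ if $r_k\ge p_0$, and $x_{k+1}=x_k$ otherwise.

*Step 4.* Put $\mu_{k+1}=4\mu_k$ if $r_k<p_1$, put $\mu_{k+1}=\mu_k$ if $p_1\le r_k\le p_2$, and put $\mu_{k+1}=\max\{\mu_k/4,\mu_{\min}\}$ if $r_k>p_2$. Increase $k$ by one and return to Step 2.

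For $m=2$ and $\hat\alpha>1$ this is Algorithm AMLM of [7], with no upper restriction on $\delta$. For $\hat\alpha=1$, the trial steps are those of [5, 6].

Let $T=J_kJ_k^T(J_kJ_k^T+\lambda_kI)^{-1}$ and $\xi=F(y_{j-1})$. Then $J_kd_j=-T\xi$, and the eigenvalues of $T$ lie in $[0,1)$. Hence
$$\|\xi+J_ks_j\|\le\|\xi+J_kd_j\|\le\|\xi\|.\tag{2.1}$$
If $j\ge2$ and $d_j\ne0$, then
$$\alpha_j=\min\{\hat\alpha,\tilde\alpha\},\qquad\tilde\alpha=\frac{\xi^TT\xi}{\|T\xi\|^2}\ge1.\tag{2.2}$$

### 2.3. The exponents

For $\beta\ge\nu$, let $D_0=E_0=1$ and
$$S_j=E_{j-1}+\nu D_{j-1}-\beta,\qquad D_j=\min\{D_{j-1},S_j\},\qquad E_j=S_j+\nu D_j.\tag{2.3}$$
These will be the exponents of $\|s_j\|$, $\|y_j-x_k\|$ and $\|F(y_j)\|$ as powers of $\|F_k\|$.

**Lemma 2.2.** *If $\nu\le\beta<\delta^*/2$, then $E_m=\rho(2\beta)$, $1\ge D_1\ge\dots\ge D_m>0$, and $E_j>1$ for $1\le j\le m$. If $\beta=\nu$, then $D_m=1$.*

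*Proof.* Evaluate $\tau$ and $\kappa$ at $\delta=2\beta$. Then $S_1=D_1=\tau\le1$, and $S_{j+1}-S_j=2\nu D_j-\beta$ for $j\ge1$.

If $2\beta\le\delta_c$, then $\kappa\ge0$. Induction gives $D_j=\tau$ and $E_j=(1+\nu)\tau+(j-1)\kappa$. Since $\tau\ge(1+\nu)/(1+2\nu)$, we have $E_j\ge(1+\nu)^2/(1+2\nu)>1$. For $\beta=\nu$ we have $\tau=1$.

If $2\beta>\delta_c$, then $\kappa<0$. Induction gives $D_j=S_j$ and $S_{j+1}-S_j=(1+2\nu)^{j-1}\kappa$. Thus $E_j=(1+\nu)D_j$ decreases to $E_m=\rho(2\beta)>1$. □

## 3. Convergence rate of the algorithm

Let $N(x,b)$ be the closed ball with centre $x$ and radius $b$.

**Assumption 3.1.** *There are $x^*\in X^*$, positive constants $b_0,K,L$, and $\gamma,\nu\in(0,1]$ with $\gamma(1+\nu)>1$, such that for all $x,y\in N(x^*,b_0)$,*
$$\operatorname{dist}(x,X^*)\le K\|F(x)\|^\gamma,\qquad\|J(y)-J(x)\|\le L\|y-x\|^\nu.\tag{3.1}$$

The setting of [7] is $\gamma=\nu=1$. For $x,y,z$ in this ball, integration gives
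$$\|F(z)-F(y)-J(x)(z-y)\|\le L\max\{\|y-x\|,\|z-x\|\}^\nu\|z-y\|.\tag{3.2}$$

Below, $c$ and $C$ are positive constants that may change from line to line. In Lemmas 3.2–3.5 they do not depend on the iterate or on $\mu_k$. We write $a\asymp b$ for $cb\le a\le Cb$, and we put $r=\operatorname{rank}J(x^*)$.

### 3.1. Properties of the steps

We first reduce to the case $\gamma=1$. Under the usual error bound, constancy of the rank on $X^*$ is due to Behling and Iusem [3].

**Lemma 3.2.** *Under Assumption 3.1, for all $x$ near $x^*$,*
$$\operatorname{dist}(x,X^*)\asymp\|F(x)\|,\tag{3.3}$$
*and $\operatorname{rank}J(x)=r$ if also $x\in X^*$.*

*Proof.* If $r=n$, this follows from the inverse function theorem. Let $r<n$. After a translation and orthogonal changes of coordinates, $x^*=0$ and $J(0)=\operatorname{diag}(\Sigma,0)$, with $\Sigma$ nonsingular of order $r$. Split $x=(u,v)$ and $F=(F^1,F^2)$ accordingly.

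Near 0, the equation $F^1=0$ is equivalent to $u=\psi(v)$, where $\psi'$ is $\nu$-Hölder. Put $G(v)=F^2(\psi(v),v)$, and let $Z$ be its zero set in a small closed ball. Then $G(0)=0$, $G'(0)=0$, and $G'$ is $\nu$-Hölder with some constant $L'$. For small $v$, a solution nearest to $(\psi(v),v)$ has the form $(\psi(z),z)$ with $z\in Z$. Therefore
$$\operatorname{dist}(v,Z)\le K\|G(v)\|^\gamma.\tag{3.4}$$

We show that $G$ vanishes near 0. Suppose that $\operatorname{dist}(\cdot,Z)\le t$ on a small ball $N(0,b)$, and let $\|v\|\le b-3t$. Choose a unit vector $w$ with $\|G'(v)w\|=\|G'(v)\|$. Choose $z_0,z_1\in Z$ within distance $t$ of $v$ and $v+3tw$, respectively. Then
$$\|G(v)+G'(v)(z_0-v)\|\le L't^{1+\nu},\qquad\|G(v)+G'(v)(z_1-v)\|\le16L't^{1+\nu}.$$
Since $\|z_1-z_0-3tw\|\le2t$, subtraction gives
$$t\|G'(v)\|\le\|G'(v)(z_1-z_0)\|\le17L't^{1+\nu}.$$
Hence $\|G(v)\|\le18L't^{1+\nu}$. By (3.4) and $\gamma(1+\nu)>1$, we get $\operatorname{dist}(\cdot,Z)\le t/2$ on $N(0,b-3t)$ whenever $t$ is below a fixed threshold.

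For small $b$ we may start with $t=b/12$, because (3.4) bounds the distance on $N(0,b)$ by $K(L'b^{1+\nu})^\gamma$. Repeating the halving reduces the radius by $b/2$ in total. Thus $G=0$ on $N(0,b/2)$.

So $X^*$ is locally the graph of $\psi$, and $\operatorname{dist}(x,X^*)\le\|u-\psi(v)\|\le C\|F^1(x)\|$. The reverse bound in (3.3) holds because $F$ is locally Lipschitz. On the graph, $J$ annihilates a tangent space of dimension $n-r$, and its rank is at least $r$ by continuity. □

If $r=0$, then $F$ vanishes near $x^*$ and there is nothing more to prove. We assume $r\ge1$. Then the $r$ largest singular values of $J(x)$ are at least some $\sigma_0>0$ near $x^*$. The next lemma uses the singular value splitting of [9].

**Lemma 3.3.** *Let Assumption 3.1 hold, let $x,y$ be sufficiently close to $x^*$, and let*
$$\lambda>0,\qquad\Delta\ge\max\{\|F(x)\|,\|F(y)\|,\|y-x\|\}.$$
*Put $J=J(x)$ and $d=-(J^TJ+\lambda I)^{-1}J^TF(y)$. Let $P$ be the orthogonal projector onto the span of the first $r$ left singular vectors of $J$. Then*

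(a) $\|(I-P)F(y)\|\le C\Delta^\nu\|F(y)\|$;

(b) $\|d\|\le C\big(1+\Delta^\nu/\sqrt\lambda\big)\|F(y)\|/(1+\lambda)$;

(c) $\|F(y)+Jd\|\le C(\min\{\lambda,1\}+\Delta^\nu)\|F(y)\|$;

(d) *if $y=x$, then* $\|F(x)\|^2-\|F(x)+Jd\|^2\ge c\|F(x)\|^2/(1+\lambda)$.

*Proof.* Let $\bar x,\bar y$ be solutions nearest to $x,y$. Since $J(\bar x)$ has rank $r$,
$$\|(I-P)J\|\le\|J-J(\bar x)\|\le C\Delta^\nu.$$
By (3.2) and (3.3), $\|y-\bar y\|\le C\|F(y)\|$ and $\|F(y)-J(y-\bar y)\|\le C\Delta^\nu\|F(y)\|$. This proves (a).

If $\lambda\ge1$, then (b) follows from $\|d\|\le\|J\|\|F(y)\|/\lambda$. If $\lambda\le1$, it follows from (a) and
$$\|d\|\le\frac{\|PF(y)\|}{\sigma_0}+\frac{\|(I-P)F(y)\|}{2\sqrt\lambda}.$$

In the left singular basis, $F(y)+Jd$ is obtained by multiplying the components of $F(y)$ by $\lambda/(\sigma_i^2+\lambda)$. Together with (a), this gives (c). It also shows that the left side of (d) is at least $\sigma_0^2\|PF(x)\|^2/(\sigma_0^2+\lambda)$. Finally, (a) with $\Delta=\|F(x)\|$ gives $\|PF(x)\|^2\ge\|F(x)\|^2/2$ near $x^*$. □

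For the rest of this section, let $0<\delta<\delta^*$. Use (2.3) with $\beta=\max\{\delta/2,\nu\}$, and put $D=D_m$. Within one iteration, write $f=\|F_k\|$, $\lambda=\lambda_k$ and
$$R_j=F(y_j)-F(y_{j-1})-J_ks_j.$$

**Lemma 3.4.** *Let Assumption 3.1 hold, and let $x_k$ be sufficiently close to $x^*$, with $0<f<1$. The following estimates hold for $1\le j\le m$ and every $\mu_k\ge\mu_{\min}$.*

(a) *If $\lambda\ge\mu_{\min}f^{2\nu}$, then*
$$\|s_j\|\le\frac{C\|F(y_{j-1})\|}{1+\lambda},\qquad\|R_j\|\le Cf^\nu\|s_j\|,\qquad\|F(y_j)\|\le C(\min\{\lambda,1\}+f^\nu)^jf.$$

(b) *If $\lambda<\mu_{\min}f^{2\nu}$, then*
$$\|s_j\|\le Cf^{S_j},\qquad\|y_j-x_k\|\le Cf^{D_j},\qquad\|F(y_j)\|+\|R_j\|\le Cf^{E_j}.$$

*Proof.* We use induction on $j$. In both cases the bound on $s_j$ is obtained first. It shows that $y_j$ lies in the neighbourhood where (3.2) and Lemma 3.3 apply, provided that $x_k$ is close enough to $x^*$.

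(a) The bounds for the earlier indices allow $\Delta=Cf$ in Lemma 3.3, with $x=x_k$ and $y=y_{j-1}$. Then $\Delta^\nu/\sqrt\lambda\le C$, which gives the bound on $s_j$. The bound on $R_j$ follows from (3.2). Now (2.1) and Lemma 3.3(c) give
$$\|F(y_j)\|\le C(\min\{\lambda,1\}+f^\nu)\|F(y_{j-1})\|.$$

(b) This case forces $\delta>2\nu$, so $\lambda\ge\mu_{\min}f^{2\beta}$. Since $E_{j-1}\ge1\ge D_{j-1}$, we may take $\Delta=Cf^{D_{j-1}}$. As $\nu D_{j-1}<\beta$, Lemma 3.3(b) gives
$$\|s_j\|\le Cf^{\nu D_{j-1}-\beta}f^{E_{j-1}}=Cf^{S_j}.$$
Thus $\|y_j-x_k\|\le Cf^{D_j}$, where $D_j>0$. By (3.2), $\|R_j\|\le Cf^{\nu D_j+S_j}=Cf^{E_j}$. Since $\lambda\le Cf^{\nu D_{j-1}}$, (2.1) and Lemma 3.3(c) give
$$\|F(y_{j-1})+J_ks_j\|\le Cf^{\nu D_{j-1}+E_{j-1}}=Cf^{S_j+\beta}\le Cf^{E_j}.$$
Adding the last two estimates bounds $F(y_j)$. □

### 3.2. Boundedness of the LM parameter

Lemma 3.4 needs no upper bound on $\mu_k$. We use it to show that $\mu_k$ cannot increase near $x^*$ and that the iterates cannot escape. The telescoping estimate (3.5) follows the finite-length argument associated with Łojasiewicz inequalities; see [1].

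**Lemma 3.5.** *Under Assumption 3.1, there are $b_1,C_0>0$ with the following property. If $x_k\in N(x^*,b_1)$ and $F_k\ne0$, then the algorithm does not stop at $x_k$, $r_k>p_2$, and*
$$\|F_{k+1}\|^2\le\Big(1-\frac c{1+\lambda_k}\Big)\|F_k\|^2,\qquad\|x_{k+1}-x_k\|\le C_0\big(\|F_k\|^D-\|F_{k+1}\|^D\big).\tag{3.5}$$

*Proof.* Lemma 3.3(d) shows that $J_k^TF_k\ne0$. With (2.1), it also gives $\mathrm{Pred}_k\ge cf^2/(1+\lambda)$.

Let $\eta=\min\{\nu,E_1-1,\dots,E_m-1\}$, which is positive by Lemma 2.2. In case (b) of Lemma 3.4, $\lambda$ is bounded. Hence in both cases
$$\|F(y_j)\|\le Cf,\qquad\|R_j\|\le\frac{Cf^{1+\eta}}{1+\lambda},\qquad\|y_m-x_k\|\le\frac{Cf^D}{1+\lambda}.\tag{3.6}$$
Consequently,
$$|\mathrm{Ared}_k-\mathrm{Pred}_k|=\Big|\sum_{j=1}^m\big(\|F(y_j)-R_j\|^2-\|F(y_j)\|^2\big)\Big|\le\frac{Cf^{2+\eta}}{1+\lambda}.$$
Thus $|r_k-1|\le Cf^\eta$, and $r_k>p_2$ if $b_1$ is small. The first inequality in (3.5) follows.

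Since $(1-t)^{D/2}\le1-Dt/2$ on $[0,1]$, that inequality implies $f^D-\|F_{k+1}\|^D\ge cf^D/(1+\lambda)$. Comparison with (3.6) proves the second inequality. □

### 3.3. Convergence order of Algorithm 2.1

**Theorem 3.6.** *Let Assumption 3.1 hold, let $0<\delta<\delta^*$, and put $\rho=\rho(\delta)$. There is a neighbourhood $U$ of $x^*$, independent of $x_1$ and $\mu_1$, with the following property. If some iterate lies in $U$, then either Algorithm 2.1 stops at a solution, or $x_k$ converges to some $\hat x\in X^*$ and*
$$\operatorname{dist}(x_{k+1},X^*)\le C\operatorname{dist}(x_k,X^*)^\rho\tag{3.7}$$
*for all large $k$. In the latter case, $x_k\to\hat x$ with R-order at least $\rho$. If $\delta\le2\nu$, then also $\|x_{k+1}-\hat x\|\le C\|x_k-\hat x\|^\rho$ for all large $k$.*

*Proof.* Let
$$U=\{x:\|x-x^*\|+C_0\|F(x)\|^D<b_1\}.$$
By Lemma 3.5, iterates that enter $U$ remain there, and the algorithm can stop in $U$ only at a solution.

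Suppose that it does not stop. All later iterations have $r_k>p_2$, so $\mu_k=\mu_{\min}$ for large $k$, and $\lambda_k$ is bounded. By (3.5), $F_k\to0$ and the sequence has finite length. Its limit $\hat x$ is a solution, and for large $k$,
$$c\|F_k\|\le\|x_k-\hat x\|\le C_0\|F_k\|^D.\tag{3.8}$$

For large $k$ we have $\lambda_k=\mu_{\min}\|F_k\|^\delta$. If $\delta\le2\nu$, Lemma 3.4(a) gives
$$\|F_{k+1}\|\le C\|F_k\|^{1+m\min\{\delta,\nu\}}.$$
If $\delta>2\nu$, Lemma 3.4(b) gives $\|F_{k+1}\|\le C\|F_k\|^{E_m}$. In both cases the exponent is $\rho$, so (3.7) follows from (3.3).

These bounds imply $\|F_k\|\le Cq^{\rho^k}$ for some $q\in(0,1)$. Hence (3.8) gives the R-order. When $\delta\le2\nu$ we have $D=1$, and (3.8) gives the last assertion. □

In particular, if $x^*$ is an accumulation point, then the whole sequence converges to $x^*$. For $\nu=1$, formula (1.3) becomes
$$\delta^*=\frac83+\frac2{3(3^m-1)}.$$
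For $m=2$ this equals $11/4$, and (1.2) becomes the formula in the abstract.

The order (1.2) does not depend on $\hat\alpha$. On the following class of problems, which includes all those with $r=1$, the line search gives more.

**Theorem 3.7.** *In the setting of Theorem 3.6, suppose that the sequence is infinite, $\delta<\nu$ and $\hat\alpha>1$. If all nonzero singular values of $J(\hat x)$ equal one number $\bar\sigma$, then $x_k\to\hat x$ with Q-order at least $1+\delta+(m-1)\nu$.*

*Proof.* For large $k$, the number $\alpha=1+\lambda/\bar\sigma^2$ lies in $[1,\min\{\hat\alpha,2\}]$. The eigenvalues of $I-\alpha T$ are
$$\frac{\lambda(1-\sigma_i^2/\bar\sigma^2)}{\sigma_i^2+\lambda},$$
and they have modulus at most 1. For $i\le r$ they are $O(f^\nu)$, because $|\sigma_i-\bar\sigma|\le L\|x_k-\hat x\|^\nu\le Cf^\nu$ by (3.8).

For $j\ge2$, the minimizing property of $\alpha_j$ and Lemma 3.3(a) therefore give
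$$\|F(y_{j-1})+J_ks_j\|\le Cf^\nu\|F(y_{j-1})\|.$$
Lemma 3.4(a) gives the same bound for $\|R_j\|$, as well as $\|F(y_1)\|\le Cf^{1+\delta}$. Thus $\|F_{k+1}\|\le Cf^{1+\delta+(m-1)\nu}$, and (3.8) completes the proof. □

## 4. Worst-case examples

We now show that Theorem 3.6 is sharp along entire runs of the algorithm, including the line search and the update of $\mu_k$. We say that an infinite run has *exact order* $\rho'$ if it converges to a solution and
$$\lim_{k\to\infty}\frac{\log\|F_{k+1}\|}{\log\|F_k\|}=\rho'.$$
Since $F$ is locally Lipschitz, neither the iterates nor their distances to $X^*$ can then have Q-order or R-order greater than $\rho'$. All parameters in Step 1 other than $x_1$ are arbitrary and fixed.

### 4.1. Examples for $\delta\le2\nu$

**Example 4.1.** Let $\delta\le\nu$ and $F(x)=\operatorname{diag}(1,2)x$. Start near 0 with both coordinates nonzero. Then $r_k=1$ and $\lambda_k\le\lambda_1$ for all $k$. We have $T=\operatorname{diag}(t_1,t_2)$, with $1-t_i\asymp\lambda_k$ and $t_2-t_1\asymp\lambda_k$.

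A unit step changes the residual $\xi$ to $\xi^+=(I-T)\xi$. If $\hat\alpha>1$ and $x_1$ is small, then $\tilde\alpha\le1+\lambda_k\le\hat\alpha$. A step with line search then gives
$$\xi^+=\frac{(t_2-t_1)\xi_1\xi_2}{\|T\xi\|^2}\,(t_2\xi_2,\,-t_1\xi_1).$$
Let $w(\xi)=\min_i|\xi_i|/\max_i|\xi_i|$. For either kind of step,
$$w(\xi^+)\ge c\,w(\xi),\qquad\|\xi^+\|\ge c\lambda_kw(\xi)\|\xi\|.$$
Hence $\|F_{k+1}\|\ge c^k\|F_k\|^{1+m\delta}$, with $c$ depending on $x_1$. Theorem 3.6 gives the matching upper bound and shows that $k=o(|\log\|F_k\||)$. The exact order is $1+m\delta$.

**Example 4.2.** Let $\nu\le\delta\le2\nu$ and $F(x)=x+x|x|^\nu$ on $R$, with small $x_1>0$. By (2.2), a step $s$ from $y\in(0,x_k]$ satisfies $-F(y)/J_k\le s<0$. Therefore
$$y>y+s\ge y\,\frac{(1+\nu)x_k^\nu-y^\nu}{J_k}\ge c\,x_k^\nu y.$$
Thus $x_{k+1}\ge c\,x_k^{1+m\nu}$. By Theorem 3.6, the exact order is $1+m\nu$.

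### 4.2. Examples for $\delta>2\nu$

We construct $F$ by successive perturbations that preserve the data already used to compute steps. This is the resisting oracle idea of Nemirovski and Yudin [10]. Each stage starts from a map that is locally affine of rank one, forces a worst-case iteration, and restores this form around the next iterate.

Fix $\beta$ with
$$\nu<\beta\le\delta/2,\qquad2\beta<\delta^*.\tag{4.1}$$
Use the exponents (2.3), and put $D=D_m$ and $\rho'=E_m=\rho(2\beta)$. Then $0<D\le S_1<1$ and $\rho'>1$. Fix $\theta$ with $D/\rho'<\theta<D$.

Let $e>0$ be a small parameter and put $\varepsilon=1/\log(1/e)$. We write $X\approx e^p$ if $X>0$ and $\log X/\log e\to p$ as $e\to0$. In particular, $\varepsilon\approx e^0$. All limits and constants in the next lemma are uniform in $a\in[1/2,2]$ and $\mu\in[\mu_{\min},\mu_1]$.

The $C^{1,\nu}$ norm of a map is the sum of its supremum norm, that of its derivative, and the $\nu$-Hölder constant of its derivative. A *change of frame* consists of a rotation and a translation of the domain and a rotation of the range. Algorithm 2.1 is invariant under such changes.

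**Lemma 4.3.** *For all sufficiently small $e$, there is a map $H=(g,h):R^2\to R^2$ of $z=(u,v)$ with the following properties. Here $y_0=(e,0)$, and $y_1,\dots,y_m$ are generated by Step 2 for $H$ with $\mu_k=\mu$.*

(a) *The map $H(z)-(au,0)$ has $C^{1,\nu}$ norm at most $C\varepsilon$ and vanishes outside*
$$\mathcal K=\{z:v\ge0,\ \|z\|\le2e^\theta\}\cup N(y_0,e/2).$$
*Moreover, $|h|\le C\varepsilon|g|$ everywhere.*

(b) *$\|H(y_0)\|\asymp e$, while $\|H(y_0)+H'(y_0)s_1\|=o(e)$ and $\|H(y_j)\|=o(e)$ for $j\ge1$. Every $s_j$ makes an angle $o(1)$ with the positive $v$-axis, and $\|y_m-y_0\|\le e^\theta$.*

(c) *After a change of frame with rotation angles at most $C\varepsilon$, we have $y_m=(e_+,0)$ and $H(u,v)=(a_+u,0)$ on $N(y_m,3e_+^\theta)$. Here*
$$|a_+-a|\le C\varepsilon,\qquad e_+\approx e^{\rho'},\qquad e_+=o(\|s_m\|).$$

*Proof.* Fix a smooth $\chi:R\to[0,1]$ equal to 1 on $[-1,1]$ and to 0 outside $(-2,2)$. Fix a smooth nondecreasing function $w$ on $(0,\infty)$ with $w(t)=t^\nu$ for $t\le1/2$ and $w(t)=1$ for $t\ge1$.

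For $\ell\in(0,1]$, to be chosen below, put $\omega(v)=\ell^\nu w(v/\ell)$ and $\omega(0)=0$. Uniformly in $\ell$ and $v>0$,
$$\omega(v)\asymp\min\{v,\ell\}^\nu,\qquad|\omega^{(i)}(v)|\le Cv^{-i}\omega(v)\quad(i=1,2).\tag{4.2}$$
Define
$$A(z)=\begin{cases}\varepsilon\,\omega(v)\,\chi(u/v)\,\chi(\|z\|/e^\theta),&v>0,\\0,&v\le0,\end{cases}$$
$$B(z)=(e^\beta v-\varepsilon e^{1+\nu})\,\chi(4\|z-y_0\|/e),$$
and
$$g=au+vA,\qquad h=B-Ag.$$

*Regularity.* The function $A$ is smooth away from 0, and $v\asymp\|z\|$ on its support. By (4.2), $\|\nabla^iA(z)\|\le C\varepsilon\|z\|^{\nu-i}$ for $i=0,1,2$. Also, $\|z\|\asymp e$ on the support of $B$, and $e^\beta\le\varepsilon e^\nu$ for small $e$. Hence each $\phi\in\{vA,\,Ag,\,B\}$ vanishes outside $\mathcal K$ and satisfies
$$\|\nabla^i\phi(z)\|\le C\varepsilon\|z\|^{1+\nu-i}\qquad(z\ne0,\ i=0,1,2).$$

Such a function is $C^1$, and its gradient is $\nu$-Hölder with constant $C\varepsilon$. Indeed, if $\|z-z'\|\ge\frac12\max\{\|z\|,\|z'\|\}$, we apply the gradient bound at both points. Otherwise we integrate the Hessian bound along the segment, whose points all have norm at least $\|z-z'\|$.

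Finally, $|A|\le C\varepsilon$ everywhere, while $g\ge ce$ and $|B|\le C\varepsilon e$ on the support of $B$. This proves (a) for every $\ell$.

*The steps.* Since $A$ vanishes near $y_0$,
$$H(y_0)=(ae,-\varepsilon e^{1+\nu}),\qquad H'(y_0)=\operatorname{diag}(a,e^\beta),\qquad\lambda\le Ce^{2\beta}.\tag{4.3}$$
Write $y_j=(u_j,v_j)$, $g_j=g(y_j)$ and $\zeta_j=-h(y_j)/g_j$. Suppose that either $\ell=1$ or $\ell\approx e^D$. We claim that for $1\le j\le m$,
$$v_j-v_{j-1}\approx e^{S_j},\qquad v_j\approx e^{D_j},\qquad\zeta_j\approx e^{\nu D_j},\qquad g_j\approx e^{E_j}.\tag{4.4}$$

The last two relations hold for $j=0$. Assume the claim for all earlier indices. By (4.3),
$$u_j-u_{j-1}=-\frac{\alpha_ja\,g_{j-1}}{a^2+\lambda},\qquad v_j-v_{j-1}=\frac{\alpha_je^\beta\zeta_{j-1}g_{j-1}}{e^{2\beta}+\lambda}\asymp e^{-\beta}\zeta_{j-1}g_{j-1}.\tag{4.5}$$
This gives the first relation in (4.4). Summing the positive increments gives the second.

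Since $\beta>\nu D_{j-1}$, we have $e^{-\beta}\zeta_{j-1}\to\infty$. Hence
$$|u_j-u_{j-1}|=o(v_j-v_{j-1}).\tag{4.6}$$
As $\theta<D_j<1$, we get $e=o(v_j)$, $|u_j|=o(v_j)$ and $\|y_j\|=o(e^\theta)$. Thus $B(y_j)=0$, and both cutoffs in $A(y_j)$ equal 1. By (4.2) and $D_j\ge D$,
$$A(y_j)=\varepsilon\omega(v_j)\approx e^{\nu D_j}.$$

Here $T=\operatorname{diag}(t_1,t_2)$ with $t_1=a^2/(a^2+\lambda)$, so
$$g_j=(1-\alpha_jt_1)g_{j-1}+\varepsilon\big(v_j\omega(v_j)-v_{j-1}\omega(v_{j-1})\big).\tag{4.7}$$
By (4.2) and the monotonicity of $\omega$, the second term is comparable to $\varepsilon\omega(v_j)(v_j-v_{j-1})\approx e^{E_j}$.

To estimate the first term, apply (2.2) with $\xi=g_{j-1}(1,-\zeta_{j-1})$. This gives
$$0\le\alpha_j-1\le\frac{\xi^TT(I-T)\xi}{\|T\xi\|^2}\le C(\lambda+\zeta_{j-1}^2).$$
Since $1-t_1\le C\lambda$ and $\lambda=o(\zeta_{j-1}^2)$, the first term of (4.7) has modulus at most
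$$C\zeta_{j-1}^2g_{j-1}\approx e^{S_j+\nu D_{j-1}+\beta}.$$
This exponent exceeds $E_j$. Thus $g_j\approx e^{E_j}$ and $\zeta_j=A(y_j)$, which proves (4.4).

Assertion (b) now follows from (4.3), (4.4), (4.6), $E_j>1$, and the bound $\|H(y_0)+H'(y_0)s_1\|\le C\lambda e+\varepsilon e^{1+\nu}$.

*The choice of $\ell$.* Let $i\ge1$ be the first index with $D_i=D$. Compute the steps with $\ell=1$, and then reset $\ell=v_i/2\approx e^D$. Since $v_{i-1}=o(v_i)$, this changes neither $H'(y_0)$ nor $H(y_0),\dots,H(y_{i-1})$. Hence $y_i$ is unchanged, and for the final map $v_m\ge v_i=2\ell$.

On $N(y_m,\ell/2)$ we have $v\ge\ell$, $|u|\le v$, $\|z\|\le e^\theta$ and $B=0$. Put $\zeta=\varepsilon\ell^\nu$. On this ball,
$$H(z)=(au+\zeta v)(1,-\zeta).$$
Rotate the first axes of the domain and the range to the directions $(a,\zeta)$ and $(1,-\zeta)$. Then translate the origin along the line $au+\zeta v=0$ so that $y_m$ lies on the first axis. This gives the form stated in (c), with
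$$a_+=\sqrt{(a^2+\zeta^2)(1+\zeta^2)},\qquad e_+=\frac{g_m}{\sqrt{a^2+\zeta^2}}\approx e^{\rho'}.$$
Since $\rho'\theta>D$, we have $3e_+^\theta\le\ell/2$ for small $e$. Since $E_m>S_m$, we have $e_+=o(\|s_m\|)$. □

**Lemma 4.4.** *For every $\beta$ satisfying (4.1), there is $F:R^2\to R^2$ with a globally $\nu$-Hölder Jacobian and $\operatorname{dist}(x,X^*)\le2\|F(x)\|$ for all $x$, on which Algorithm 2.1 has a run of exact order $\rho(2\beta)$.*

*Proof.* Start with $F^{(0)}(u,v)=(u,0)$, $a_1=1$ and $x_1=(e_1,0)$. Put $\mu_k=\max\{4^{1-k}\mu_1,\mu_{\min}\}$.

At stage $k$ we have a frame in which $x_k=(e_k,0)$ and $F^{(k-1)}=(a_ku,0)$ on $N(x_k,3e_k^\theta)$. Apply Lemma 4.3 with $(e,a,\mu)=(e_k,a_k,\mu_k)$. Define $F^{(k)}=H$ on this ball and $F^{(k)}=F^{(k-1)}$ elsewhere. The two definitions agree near the boundary, because $\mathcal K$ lies in the interior of the ball. Set $x_{k+1}=y_m$. Lemma 4.3(c) supplies the frame and the numbers $e_{k+1},a_{k+1}$ for the next stage.

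If $e_1$ is small, then inductively $e_{k+1}\le e_k^{(1+\rho')/2}$. So the partial sums of $\varepsilon_k=1/\log(1/e_k)$ are at most $C\varepsilon_1$, all $a_k$ stay in $[1/2,2]$, and the construction continues indefinitely. By decreasing $e_1$, we may also assume that all frames are within angle $1/20$ of the original one, and that all steps are within angle $1/20$ of the original positive $v$-axis.

*The limit map.* The differences $F^{(k)}-F^{(k-1)}$ are summable in $C^{1,\nu}$. Hence $F^{(k)}$ converges to a map $F=(F^1,F^2)$ with a $\nu$-Hölder Jacobian. In the original frame, $\partial F^1/\partial u\ge1/2$ if $e_1$ is small.

By Lemma 4.3(a) and the bound on the rotations, every $F^{(k)}$ takes values in the closed cone $\{|\xi_2|\le|\xi_1|\}$. So does $F$, and thus $F^1(x)=0$ implies $F(x)=0$. The horizontal line through any $x$ contains a zero of $F^1$ within distance $2|F^1(x)|$. This proves the error bound.

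*The run.* Let $y$ be one of the points $y_0,\dots,y_{m-1}$ of stage $k$, and let $l>k$. The vector $x_l-y$ is a sum of steps, including the last step $s$ of stage $l-1$. Each of these steps is within angle $1/10$ of the positive $v$-axis of frame $l$. In that frame, $y$ therefore has second coordinate at most $-\|s\|/2$, which is less than $-e_l$ by Lemma 4.3(c).

The perturbation of stage $l$ is supported in $\{v\ge-e_l/2\}$, so it vanishes near $y$. It follows that $F$ and $F^{(k)}$ have the same value and the same Jacobian at $y$.

Thus Step 2 for $F$, started from $x_k$ with parameter $\mu_k$, produces exactly the points of stage $k$. Moreover, $\|F(x_k)\|\asymp e_k$ for every $k$, so $\|F(x_{k+1})\|=o(e_k)$. By Lemma 4.3(b) and (2.1), both $\mathrm{Ared}_k$ and $\mathrm{Pred}_k$ equal $(1+o(1))\|F(x_k)\|^2$. If $e_1$ is small, then $r_k>p_2$ for all $k$.

The algorithm therefore generates the prescribed $x_k$ and $\mu_k$. The sequence converges because $\sum_k e_k^\theta<\infty$. Its limit is a solution, and $\log e_{k+1}/\log e_k\to\rho(2\beta)$. □

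### 4.3. Sharpness of the convergence order

**Theorem 4.5.** *Fix $\nu\in(0,1]$ and all parameters of Algorithm 2.1 other than $x_1$.*

(a) *If $0<\delta<\delta^*$, there is a problem with $n\le2$ and a run of exact order $\rho(\delta)$ whose limit satisfies Assumption 3.1 with $\gamma=1$.*

(b) *If $\delta\ge\delta^*$, then for every $\rho'\in(1,1+m\nu)$ there is such a problem and a run of exact order $\rho'$. Thus no order above 1 holds for the whole class.*

(c) *If $0<\gamma\le1/(1+\nu)$, there is a problem satisfying (3.1) on which the algorithm converges at best linearly from every starting point that is not a solution.*

*Proof.* Part (a) follows from Examples 4.1 and 4.2 and from Lemma 4.4 with $\beta=\delta/2$. Part (b) follows from Lemma 4.4, because $\rho$ maps $(2\nu,\delta^*)$ onto $(1,1+m\nu)$.

For (c), take $F(x)=|x|^{1+\nu}$ on $R$, which satisfies (3.1) near 0. By symmetry, let $x_k>0$. As in Example 4.2, a step $s$ from $y\in(0,x_k]$ satisfies
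$$y>y+s\ge y-\frac{F(y)}{J_k}\ge\frac{\nu}{1+\nu}\,y.$$
Hence $x_{k+1}\ge(\nu/(1+\nu))^mx_k$. □

Theorems 3.6 and 4.5 show that (1.2) is the worst-case order on $(0,\delta^*)$. An additional step with the frozen Jacobian raises this order when $\delta<\delta_c$, leaves it unchanged at $\delta=\delta_c$, and lowers it when $\delta>\delta_c$. For Lipschitz Jacobians, the algorithm of [7] is cubic on the whole class exactly for $\delta\in[1,2]$, and it has a higher worst-case order than the one-step LM method exactly for $\delta<8/3$.
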